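# Model Extraction by Search: When Global Optimality on Every Feasible Set Requires a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether batch policy search can be data efficient on *every* feasible set of policies in environments where no accurate model can be learned. When the reward function can be specified, we show that it cannot. For any family of finite, partially observable environments with horizon $L$, we turn search algorithms into a learner whose model is accurate for all policies at once. For a fixed target error, the learner makes $O(L\log|\mathcal A|\cdot\log(L\log(|\mathcal O||\mathcal A|)))$ searches, each with regret of order $1/(L\log|\mathcal A|)$, where $\mathcal A$ and $\mathcal O$ are the action and observation sets. Separate lower bounds show that the factor $L\log|\mathcal A|$, this regret, and the double logarithm of $|\mathcal O|$ are each nearly optimal for such a reduction. When the reward function is fixed, the answer changes: one episode can suffice for search on every feasible set, while planning in a learned model needs exponentially many.

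## 1. Introduction

A batch policy search algorithm receives logged episodes and a *feasible set* of policies, $\Pi$, and tries to return the best member of $\Pi$. Thomas and Brunskill (2016a) proposed *magical policy search* (MPS), which maximizes a blend of importance sampling and model-based estimates. Their guarantee of global optimality has two striking features. It places no capacity restriction on $\Pi$, and it is meant to hold even when the approximate model never becomes accurate.

We ask whether any algorithm can have both features with a finite amount of data. Suppose that, in some family of environments, $n$ episodes suffice to search each feasible set, with a different algorithm allowed for each set. Could the environment still be much harder to learn? One might expect so, since a model must get exponentially many probabilities right, while a search need only name one good policy.

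Our answer has three parts. **1)** If the reward function can be specified, then search and model learning are polynomially equivalent in every family, with only doubly logarithmic dependence on the number of observations. The proof is a reduction that we call *model extraction by search* (MES). **2)** The three main costs of MES are nearly optimal. **3)** If the reward function is fixed, then an equivalence survives for short horizons, but fails by an exponential factor for long ones.

## 2. Notation and Problem Statement

An episode is a sequence $\tau=(o_1,a_1,\dots,o_L,a_L)$ of observations from a finite set $\mathcal O$ and actions from a finite set $\mathcal A\supseteq\{0,1\}$. We call $h_t=(o_1,a_1,\dots,o_t)$ a *history* and $z=h_L$ a *path*. A *model*, $p$, gives the distribution of each observation given the past. A *policy*, $\pi$, does the same for each action. This covers all finite-horizon *partially observable Markov decision processes* (POMDPs) with these observations and actions. We write $B\coloneqq L\ln|\mathcal A|$.

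Let $p(h)$ and $\pi(h)$ be the products of the observation and action probabilities along $h$, and let $\pi(h,a)\coloneqq\pi(h)\pi(a|h)$. Paths have distribution $P_p^\pi(z)=\pi(z)p(z)$. A convex combination of the functions $p(\cdot)$ is again a model, obtained by drawing one component at the start of the episode. Policies can be mixed in the same way. We measure model error by the largest total variation distance that a policy can expose:

$$d(p,p')\coloneqq\max_\pi\sum_z\pi(z)\big(p(z)-p'(z)\big)_+.$$

A *reward function* is a known map $r(\tau)\in[0,1]$. Random rewards are treated as part of the observations. The expected reward of $\pi$ is $v(\pi)$, and the *regret* of $\hat\pi\in\Pi$ is $\max_{\pi\in\Pi}v(\pi)-v(\hat\pi)$.

An *environment* is a model together with a behavior policy, and the data, $D$, are independent episodes from that pair. Fix any known family of environments. Let $n_r(\epsilon)$ be the number of episodes that suffices to search every finite feasible set with expected regret $\epsilon$. Let $n_{\rm mod}(\epsilon)$ be the number needed to learn a model with expected error $\epsilon$. Our goal is to compare them.

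## 3. Background: Surrogate Objective Policy Search (SOPS)

MPS is an instance of SOPS, which returns a maximizer over $\Pi$ of an estimate $\hat v(\pi|D)$. The estimate can come from importance sampling (Precup et al., 2000), from an *approximate model* (AM), or from the MAGIC estimator, which blends the two (Thomas and Brunskill, 2016b).

Theorem 1 of Thomas and Brunskill (2016a) asserts, in particular, that SOPS with a strongly consistent estimator converges to the optimal value on every countable $\Pi$. This needs further assumptions, because their equation (2) moves a quantifier over infinitely many policies inside a limit.

The usual overfitting example shows the difficulty. Take one step, a state uniform on $[0,1]$, a behavior policy that flips a fair coin, and reward equal to the action. Let $\Pi$ contain the coin and every policy that takes action 1 exactly on a finite union of rational intervals of total length at most $1/4$. Some union covers all logged states, and its importance sampling estimate is twice that of the coin. SOPS therefore ends up with value at most $1/4$ rather than $1/2$.

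This example does not settle our question. A better algorithm might exploit the structure of the family without ever identifying the environment.

## 4. Background: Recovering Models from Decisions

Richens et al. (2025) recover the transition probabilities of a communicating Markov environment from an agent that is competent on long goals. Cifuentes (2026) extends this to stochastic agents and partial observability, and a recent preprint (arXiv:2612.45693) recovers the observable predictive kernels of communicating POMDPs. These results tolerate constant relative regret and read only the agent's first actions, but they gain precision by lengthening the goals. We keep the horizon fixed. In exchange, we may constrain the feasible set and read the whole policy that is returned.

On the statistical side, Jin et al. (2020) prove a lower bound for reward-free exploration by decoding transitions from good policies in a particular tabular family. Hopkins et al. (2025) study arbitrary families of distributions, and place learning of a single hypothesis class strictly between two relaxations of density estimation.

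For $L=1$, the standard multiplicative weights argument (Trevisan et al., 2009; Hardt and Rothblum, 2010) turns $O(\epsilon^{-2}\log|\mathcal O|)$ searches into a model with error $O(\epsilon)$. Lemma 1 lowers this to $O(\log\log|\mathcal O|+\log(1/\epsilon))$. We know of no earlier polynomial relation between the two data requirements for arbitrary families of POMDPs.

## 5. Model Extraction by Search (MES)

MES uses one reward function, $r_0(\tau)\coloneqq\mathbf 1\{a_L=1\}$. For a function $f$ from paths to $[0,1]$, let $(\pi,f)$ be the policy that follows $\pi$ until the last step, then takes action 1 with probability $f(z)$ and action 0 otherwise. Its value is $\mathbf E_\pi[f]$, so a feasible set of such policies is a menu of bets about the environment.

MES starts from any model $\hat p_0$ and sets $\eta\coloneqq\epsilon/B$. It repeats three steps, using fresh data for each search.

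**1) Find where the model is wrong.** Let $H_\pi(z)\in[0,B]$ be the sum of the entropies of $\pi(\cdot|h_t)$ over $t<L$. Search over the policies $(\pi,f_{\pi,Z})$, where $\pi$ lies in a fine finite net, $Z$ is any set of paths, and

$$f_{\pi,Z}(z)\coloneqq\tfrac13\Big(\mathbf 1_Z(z)+1-P^\pi_{\hat p_k}(Z)+\eta H_\pi(z)\Big).\tag{1}$$

Let $\pi_k$ be the first component of the result. The entropy bonus makes $\pi_k$ visit many of the model's errors at once.

**2) Learn what happens there.** Estimate the path distribution of $\pi_k$, and fit a model $p_k'$ to the estimate. To do this, MES assigns a price to each path and asks which paths are more likely than their price. One search answers this for all paths, with errors that are small in total. MES can thus run an error-tolerant binary search for every log probability in parallel.

**3) Update.** Set $\hat p_{k+1}\coloneqq(1-\eta)\hat p_k+\eta p_k'$.

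The three steps borrow from maximum causal entropy control (Ziebart, 2010), from binary search with lies (Rivest et al., 1980; Karp and Kleinberg, 2007), and from the method of Frank and Wolfe (1956). The feasible sets are very large, and we make no claim about running time.

## 6. Theoretical Analysis of MES

Appendix A contains the formal statements and proofs. Our primary result, Theorem 1, says that for every family,

$$n_{\rm mod}(226\epsilon)\le O\!\left(\frac B\epsilon\,\log\frac1\epsilon\,\log\frac{L\log(|\mathcal O||\mathcal A|)}{\epsilon}\right)\cdot n_{r_0}\!\left(\frac{\epsilon^2}{B}\right).$$

Conversely, $n_r(2\epsilon)\le n_{\rm mod}(\epsilon)$ for every $r$. So, if each feasible set can be searched efficiently by some method, then unregularized SOPS with one suitably learned AM estimator searches all of them efficiently, for all rewards. No coverage, observability, or Markov assumption is needed. If an observation is a string of $m$ bits, the overhead grows only like $\log m$.

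Theorem 2 shows that there is little room for improvement. **1)** There is a family in which model learning needs $\Omega(B/\log(1/\epsilon))$ times more data than search with regret $\epsilon$. **2)** A deterministic reduction whose searches have constant regret needs $\Omega(\log\log|\mathcal O|)$ of them. **3)** If its searches have regret $\epsilon$, it needs $\Omega(e^{c\epsilon B})$ of them for an absolute constant $c>0$. Thus regret of order $1/B$ permits a nearly linear number of searches, while regret much larger than $(\log B)/B$ forces a superpolynomial number.

## 7. Search with a Fixed Reward

Now suppose that the reward function cannot be changed. We can then only expect a model that predicts values correctly, in the spirit of value equivalence (Grimm et al., 2020). Given two reference policies with known values 0 and 1, Theorem 3 extracts such a model with a doubly logarithmic overhead in data and a loss of $O(|\mathcal A|^L)$ in accuracy. For a one-step problem with a few actions, such as choosing an advertisement for a user, this loss is a constant.

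For long horizons an exponential loss is unavoidable. In our example, each initial observation has one harmful sequence of actions, and these sequences form a Reed–Solomon codeword. Any one policy is threatened by only a few codewords, and a single episode is likely to rule out those that are false. SOPS with a pessimistic estimator then has regret $2^{-\Omega(L)}$ on every feasible set. A single model would have to locate the harmful sequences, which takes $2^{\Omega(L)}$ episodes. A maximizer only needs to avoid them, and a fixed reward gives us no way to make it look for them.

## 8. Conclusion

We have shown that when rewards can be specified, data efficient search on every feasible set is possible only where data efficient model learning is. With a fixed reward and a long horizon, search can be exponentially easier.

Our lower bounds on the double logarithm and on the required regret count searches rather than episodes. We do not know whether those two costs are necessary in the comparison of data requirements itself. We have also not optimized the dependence on $\epsilon$.

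## Appendix A. Theoretical Results

We give definitions in §A.1 and two lemmas in §A.2. We prove the primary result in §A.3, the lower bounds in §A.4, and the results for a fixed reward in §A.5.

### A.1 Definitions and an Assumption

**Definition 1** (Search complexity)**.** *$n_r(\epsilon)$ is the least $n$ such that, for every finite $\Pi$, some possibly randomized algorithm maps $n$ episodes to a member of $\Pi$ with expected regret at most $\epsilon$ in every environment of the family.*

We call one run of such an algorithm an *$\epsilon$-search*. If it uses fresh episodes, its guarantee holds conditionally on the past, even when $\Pi$ was chosen adaptively.

**Definition 2** (Model complexities)**.** *$n_{\rm mod}(\epsilon)$ is the least $n$ such that some algorithm maps $n$ episodes to a model $\hat p$ with $\mathbf E[d(p,\hat p)]\le\epsilon$ in every environment of the family. We define $n_{{\rm val},r}(\epsilon)$ in the same way, with $d(p,\hat p)$ replaced by $\max_\pi|v_{\hat p}(\pi)-v_p(\pi)|$.*

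**Assumption 1** (Reference policies)**.** *There are known policies $\pi^0$ and $\pi^1$ whose values are $0$ and $1$ in every environment of the family.*

This assumption holds automatically for $r_0$, so it is a restriction only in Theorem 3.

Let $0<\epsilon\le1/10$ and $N\coloneqq(|\mathcal O||\mathcal A|)^L$. Define

$$Y\coloneqq\{0\}\cup\Big\{\pm(1+\epsilon)^{-j}:0\le j\le\Big\lceil\tfrac{\ln(N/\epsilon)}{\ln(1+\epsilon)}\Big\rceil\Big\},\qquad K\coloneqq\lceil5\log_2|Y|\rceil,\qquad T\coloneqq\Big\lceil\tfrac{2B}\epsilon\ln\tfrac2\epsilon\Big\rceil.$$

Notice that $K=O(\log(\epsilon^{-1}\log N))$.

### A.2 Two Lemmas

**Lemma 1** (Parallel binary search)**.** *Let Assumption 1 hold. Let $x\in\mathbb R^I$ be unknown, with $|I|\le N$ and $\|x\|_1\le1$. Suppose that for each $Z\subseteq I$ we know a policy $\pi_Z$ with $v(\pi_Z)=v(\pi_\emptyset)+\sum_{i\in Z}x_i$. Then $K$ successive $\epsilon$-searches yield $\hat x$ with $\mathbf E\|\hat x-x\|_1\le24\epsilon$.*

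**Proof** *One round.* Given prices $y\in Y^I$, let $c(Z)\coloneqq\sum_{i\in Z}y_i+\sum_{i\in I}(-y_i)_+\ge0$. Search the feasible set

$$\Big\{\tfrac12\pi_Z+\tfrac12(1-c(Z))\pi^1+\tfrac12c(Z)\pi^0\;:\;c(Z)\le1\Big\}.$$

The policy indexed by $Z$ has value $\frac12\sum_{i\in Z}(x_i-y_i)$ plus a term that does not depend on $Z$. The maximizer $Z^\star=\{i:x_i>y_i\}$ is feasible, since

$$c(Z^\star)=\sum_{i:\,0<y_i<x_i}y_i+\sum_{i:\,x_i\le y_i<0}|y_i|\le\|x\|_1.$$

If the search returns $Z$, say that the answer for $i$ is "above" when $i\in Z$ and "below" otherwise. Charge coordinate $i$ the amount $|x_i-y_i|$ if $Z$ and $Z^\star$ disagree on $i$. The charges sum to twice the regret. So the total charges $W_i$ over $K$ rounds satisfy

$$\mathbf E\sum_iW_i\le2\epsilon K.\tag{2}$$

*Choosing prices.* Each coordinate keeps its own marks on the points of $Y$. An answer "above" gives an *up mark* to every point at most $y_i$. An answer "below" gives a *down mark* to every point at least $y_i$. A point with $m$ marks has weight $2^{-m}$, and the next price is a weighted median of $Y$.

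Either answer marks points that carry at least half of the weight. The total weight after $K$ rounds is therefore at most $|Y|(3/4)^K$. Hence every point has at least $K\log_2(4/3)-\log_2|Y|\ge K/5$ marks.

*The estimate.* Let $\hat x_i$ be the largest point with at least $K/10$ up marks, or $-1$ if there is none. Let $\hat x_i^+$ be its successor in $Y$, with $1^+\coloneqq1$.

If $x_i<\hat x_i$, then at least $K/10$ answers were "above" at prices at least $\hat x_i$, and each was charged at least $\hat x_i-x_i$. If $x_i>\hat x_i^+$, then $\hat x_i^+$ has fewer than $K/10$ up marks, and so at least $K/10$ down marks. Each of those answers was charged at least $x_i-\hat x_i^+$. Thus the distance $e_i$ from $x_i$ to $[\hat x_i,\hat x_i^+]$ is at most $10W_i/K$.

By the choice of $Y$, this interval has length at most $\epsilon|u|+\epsilon/N$ for any point $u$ in it. Taking the point nearest to $x_i$ gives

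$$|\hat x_i-x_i|\le(1+\epsilon)e_i+\epsilon|x_i|+\epsilon/N.$$

Summing and applying (2), we obtain $\mathbf E\|\hat x-x\|_1\le20\epsilon(1+\epsilon)+2\epsilon\le24\epsilon$. ∎

The next identity is standard in entropy-regularized control (Ziebart, 2010). We write $P^\pi$ for $P_p^\pi$.

**Lemma 2.** *For a real function $\ell$ on paths and $\eta>0$, let $J(\pi)\coloneqq\mathbf E_\pi[\ell+\eta H_\pi]$. There is a policy $\pi^\star$ such that $J(\pi)=J(\pi^\star)-\eta\,{\rm KL}(P^\pi\|P^{\pi^\star})$ for all $\pi$.*

**Proof** Set $V(z)\coloneqq\ell(z)$. For shorter histories, set

$$Q(h,a)\coloneqq\sum_op(o|h,a)V(h,a,o),\qquad V(h)\coloneqq\eta\ln\sum_ae^{Q(h,a)/\eta},\qquad\pi^\star(a|h)\coloneqq e^{(Q(h,a)-V(h))/\eta}.$$

Telescoping gives $\mathbf E_\pi[\ell]=\mathbf E[V(o_1)]+\eta\sum_{t<L}\mathbf E_\pi[\ln\pi^\star(a_t|h_t)]$. Also, $\mathbf E_\pi[H_\pi]=-\sum_{t<L}\mathbf E_\pi[\ln\pi(a_t|h_t)]$. Hence $J(\pi)=\mathbf E[V(o_1)]-\eta\,{\rm KL}(P^\pi\|P^{\pi^\star})$. ∎

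### A.3 Primary Theoretical Result

**Theorem 1** (Search and model learning are equivalent)**.** *For every family and every $r$, we have $n_r(2\epsilon)\le n_{\rm mod}(\epsilon)$. Conversely,*

$$n_{\rm mod}(226\epsilon)\le T\Big(n_{r_0}(\epsilon^2/B)+K\,n_{r_0}(\epsilon)\Big).$$

**Proof** Values under $p$ and $\hat p$ differ by at most $d(p,\hat p)$. So SOPS with the AM estimator has regret at most $2d(p,\hat p)$, which proves the first claim.

For the converse, run $T$ iterations of MES. Step 1 uses one $\epsilon\eta$-search, where $\epsilon\eta=\epsilon^2/B$, and Step 2 uses Lemma 1. Let $\ell_k\coloneqq(1-\hat p_k/p)_+$ and $\ell_k'\coloneqq(1-p_k'/p)_+$, both set to zero on paths with $p(z)=0$. These functions take values in $[0,1]$. Define

$$J_k(\pi)\coloneqq\mathbf E_\pi[\ell_k+\eta H_\pi]=\sum_z\pi(z)\big(p(z)-\hat p_k(z)\big)_++\eta\,\mathbf E_\pi[H_\pi],\qquad G_k\coloneqq\max_\pi J_k(\pi).$$

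Then $d(p,\hat p_k)\le G_k\le2$, so it suffices to bound $\mathbf E[G_T]$. Let $P_k^\star$ be the path distribution of the maximizer from Lemma 2, and let $\mathbf E_k^\star$ denote expectation under it. Since $\eta H_\pi\le\epsilon$,

$$\mathbf E_k^\star[\ell_k]\ge G_k-\epsilon.\tag{3}$$

*Step 1.* The quantity $J_k(\pi)$ is jointly continuous in $(\pi,p,\hat p_k)$ on a compact set. We can therefore fix in advance a finite net that always contains a policy with $J_k(\pi)\ge G_k-\epsilon\eta$. By (1), the largest value of $(\pi,f_{\pi,Z})$ over $Z$ is $(1+J_k(\pi))/3$. The regret guarantee then gives $\mathbf E[G_k-J_k(\pi_k)]\le4\epsilon\eta$. By Lemma 2,

$$\mathbf E\big[{\rm KL}(P^{\pi_k}\|P_k^\star)\big]\le4\epsilon.\tag{4}$$

*Step 2.* Apply Lemma 1 with $I$ the set of paths, $x=P^{\pi_k}$, and $\pi_Z=(\pi_k,\mathbf 1_Z)$. Let $p_k'$ minimize $\|P_{p'}^{\pi_k}-\hat x\|_1$ over models $p'$. Since $p$ is a candidate,

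$$\mathbf E_{\pi_k}[\ell_k']=\tfrac12\big\|P_{p_k'}^{\pi_k}-x\big\|_1\le\|\hat x-x\|_1,$$

and the right side has expectation at most $24\epsilon$.

We now transfer this bound to $P_k^\star$. Any distributions $P$ and $P'$ satisfy $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ pointwise, and $\sum(\sqrt{P'}-\sqrt P)^2\le{\rm KL}(P\|P')$. Hence $\mathbf E_k^\star[\ell_k']\le2\mathbf E_{\pi_k}[\ell_k']+2\,{\rm KL}(P^{\pi_k}\|P_k^\star)$. With (4), this gives

$$\mathbf E\big[\mathbf E_k^\star[\ell_k']\big]\le56\epsilon.\tag{5}$$

*Step 3.* For every policy $\pi$,

$$\begin{aligned}
J_{k+1}(\pi)&\overset{(a)}\le J_k(\pi)+\eta\,\mathbf E_\pi[\ell_k'-\ell_k]\\
&\overset{(b)}=G_k+\eta\Big(\mathbf E_\pi[\ell_k'-\ell_k]-{\rm KL}(P^\pi\|P_k^\star)\Big)\\
&\overset{(c)}\le G_k+\eta\ln\mathbf E_k^\star\big[e^{\ell_k'-\ell_k}\big]\\
&\overset{(d)}\le G_k+\eta\Big(2\mathbf E_k^\star[\ell_k']-\tfrac12\mathbf E_k^\star[\ell_k]\Big).
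\end{aligned}$$

Here **(a)** holds because convexity gives $\ell_{k+1}\le(1-\eta)\ell_k+\eta\ell_k'$, **(b)** is Lemma 2, and **(c)** is the Gibbs variational inequality. Step **(d)** uses $\ln(1+u)\le u$, together with $e^{u-w}\le e^{-w}+e^u-1\le1+2u-w/2$ for $u,w\in[0,1]$.

Maximizing over $\pi$, taking expectations, and using (3) and (5), we get

$$\mathbf E[G_{k+1}]\le(1-\eta/2)\,\mathbf E[G_k]+(\eta/2)\cdot225\epsilon.$$

So $\mathbf E[G_T]\le2e^{-\eta T/2}+225\epsilon\le226\epsilon$. ∎

### A.4 Lower Bounds

We will twice use the usual pessimism argument (see, e.g., Xie et al., 2021; Uehara and Sun, 2022). If $\hat v\le v$ everywhere and $\pi^\star$ is optimal in $\Pi$, then

$$v(\pi^\star)-v({\rm SOPS}(D))\le v(\pi^\star)-\hat v(\pi^\star|D).\tag{6}$$

**Definition 3** (Extractor)**.** *An $\epsilon$-extractor is a deterministic procedure that adaptively submits $C$ finite feasible sets, receives one member of each, and outputs a model $\hat p$. It sees nothing else. It must satisfy $d(p,\hat p)<1/2$ for every model $p$ under which all the answers have regret at most $\epsilon$ for $r_0$.*

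**Theorem 2** (Tightness)**.** *Let $\mathcal O\supseteq\{0,1\}$, $S\coloneqq|\mathcal A|^{L-1}$, and $s\coloneqq\lceil2/\epsilon\rceil$.*

1. *If $L\ge2$, some family has $n_r(\epsilon)\le\lceil S\ln(1/\epsilon)\rceil$ for all $r$ and $\epsilon$, but $n_{\rm mod}(1/4)\ge(S-1)\ln S$.*
2. *Every $\epsilon$-extractor has $C>\ln(\log_2|\mathcal O|)/\ln(2s)$.*
3. *Every $\epsilon$-extractor has $C>S^{1/(6s)}/30$.*

**Proof** For $x\in[0,1]^S$, let $p_x$ be the following model. The first $L-1$ observations are $0$, and $o_L$ is Bernoulli with mean $x_\alpha$, where $\alpha=(a_1,\dots,a_{L-1})$. Then $d(p_x,p_{x'})=\|x-x'\|_\infty$.

*Part 1.* Take the models $p_x$ with $x\in\{0,1\}^S$, and the uniform behavior policy. Let $\hat v(\pi|D)$ be the contribution to $v(\pi)$ from the strings $\alpha$ that occur in $D$. This is known exactly and is at most $v(\pi)$. By (6), the expected regret is at most $(1-1/S)^n\le e^{-n/S}$.

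If $n<(S-1)\ln S$, the number $U$ of unseen strings has mean $\mu\ge Se^{-n/(S-1)}>1$. The events that different strings are unseen are negatively correlated, so $\Pr(U>0)\ge\mu^2/(\mu^2+\mu)>1/2$. Draw $x$ uniformly. Flipping an unseen coordinate preserves the posterior and moves the model by distance 1. Any learner therefore has conditional expected error at least $1/2$ when $U>0$, and overall expected error above $1/4$.

*Part 2.* We adapt the blocking argument of James (1964). Let only the distribution $\mu$ of $o_1$ be unknown, with later observations constant. Values are linear in $\mu$, so the optimal value $\Phi(\mu)$ of a feasible set is convex, as is the regret of any fixed answer.

Suppose that $|\mathcal O|\ge2^{(2s)^C}$. We maintain the following invariant: when $k$ calls remain, there are $M_k\coloneqq2^{(2s)^k}$ distributions with disjoint supports, and all past answers have regret at most $\epsilon$ under every mixture of them. Point masses establish it for $k=C$.

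Given the next feasible set, place $(2M_{k-1})^s\le M_k$ of these distributions at the leaves of a tree with depth $s$ and branching factor $2M_{k-1}$. Label each inner node with the average of its children. The mean of $\Phi$ over each level lies in $[0,1]$, so it rises by at most $1/s\le\epsilon/2$ from some level to the next. Hence there is a node $\mu$ whose children have mean $\Phi$ at most $\Phi(\mu)+\epsilon/2$.

Answer with an optimal policy for $\mu$. By linearity its mean regret over the children is at most $\epsilon/2$, so its regret is at most $\epsilon$ for at least $M_{k-1}$ of them. Keeping these children restores the invariant. At the end, two models at distance 1 remain, and no output is within distance less than $1/2$ of both.

*Part 3.* At least one call is clearly needed. Let $\delta\coloneqq S^{-1/s}$, and suppose that $C\ge1$ and $(30C)^6\delta\le1$. Under $p_x$, each policy's value is an affine function of $x$ whose coefficient vector $w$ has $\|w\|_1\le1$. So the optimal value $\Phi(x)$ of a feasible set is 1-Lipschitz for $\|\cdot\|_\infty$.

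Let $\xi\in\{0,1/s,\dots,1\}^S$ have independent coordinates with $\Pr(\xi_\alpha\ge j/s)=\delta^j$ for $0\le j\le s$. Put $\beta\coloneqq1/(40C)$, $m\coloneqq1600C^2$, and $M\coloneqq Cm+1$. Our supposition implies

$$M\delta\le1/2,\qquad e^{-\beta m}\le\beta,\qquad2mM\delta\le\beta.$$

Draw $M$ independent copies of $\xi$, arranged as $C$ blocks of size $m$ and one spare. Let $x$ be their coordinatewise maximum, an operation that we denote by $\vee$. At call $k$, let $u$ be the maximum over the earlier blocks, with $u=0$ if $k=1$. Choose the copy $\xi^i$ in block $k$ that maximizes $\Phi(u\vee\xi^i)$, and answer with an optimal policy for $u\vee\xi^i$. Ties are broken by a fixed rule.

Condition on the earlier blocks, which determine $u$ and $\Phi$. Choose $\lambda$ with $\Pr(\Phi(u\vee\xi)>\lambda)\le\beta\le\Pr(\Phi(u\vee\xi)\ge\lambda)$. Each of the following statements fails with probability at most $\beta$.

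- *We have $\Phi(x)\le\lambda+1/s$.* The maximum $y$ of all copies outside the earlier blocks has independent coordinates, with $\delta^j\le\Pr(y_\alpha\ge j/s)\le M\delta^j\le\delta^{j-1}$. The quantile coupling therefore puts $y$ within $1/s$ of a single copy of $\xi$ in every coordinate. The claim follows since $x=u\vee y$.
- *The chosen copy has $\Phi(u\vee\xi^i)\ge\lambda$.* This fails with probability at most $(1-\beta)^m\le\beta$.
- *The answer's value under $x$ is at least $\Phi(u\vee\xi^i)-1/s$.* Fix any $i$ in the block, and let $w^i$ be the coefficient vector of its optimal policy. Passing from $u\vee\xi^i$ to $x$ costs at most $\sum_\alpha|w^i_\alpha|\sum_{i'}\xi^{i'}_\alpha$, where $i'\ne i$ ranges over copies outside the earlier blocks. These copies are independent of $w^i$, and $\mathbf E[\xi_\alpha]\le2\delta/s$. Markov's inequality and a union bound over the block give failure probability at most $2mM\delta$.

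When all three hold, the regret is at most $2/s\le\epsilon$. So all $C$ answers are valid for $x$ with probability at least $1-3/40$.

Redraw the spare to obtain $x'$. This does not change the answers, so they are valid for both $x$ and $x'$ with probability at least $0.85$. Independently for each $\alpha$, we have $x_\alpha=1$ and $x'_\alpha=0$ with probability at least $\delta^s(1-M\delta)\ge1/(2S)$. Hence $\|x-x'\|_\infty=1$ with probability at least $1-e^{-1/2}>0.15$. Some transcript is therefore valid for two models at distance 1, which contradicts Definition 3. ∎

### A.5 Results for a Fixed Reward

**Theorem 3** (Fixed reward)**.**

1. *If Assumption 1 holds for $r$, then $n_{{\rm val},r}(48|\mathcal A|^L\epsilon)\le K\,n_r(\epsilon)$.*
2. *For each $j\ge1$ there are a family and a reward function satisfying Assumption 1, with $L=4j+2$, $|\mathcal A|=2$, and $|\mathcal O|=2^{4j}$, for which the following hold. From one episode, SOPS with a single estimator has expected regret at most $2^{1-j}$ on every finite feasible set. From fewer than $2^{2j-1}$ episodes, SOPS with the AM estimator of any model learned without reference to $\Pi$ has expected regret at least $1/18$ for some environment and some finite $\Pi$.*

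**Proof** *Part 1.* Let $R(h,a)\in[0,p(h)]$ be the sum of $p(z)r(\tau)$ over the episodes $\tau=(z,a_L)$ that extend $(h,a)$ and use action 0 afterwards. Let $\Delta(h,a)\coloneqq R(h,a)-R(h,0)$. Switching from action 0 to $\pi$ one step at a time shows that $v(\pi)-\sum_{h,a}\pi(h,a)\Delta(h,a)$ does not depend on $\pi$. Since $v(\pi^0)=0$,

$$v(\pi)=\sum_{h,a}\big(\pi(h,a)-\pi^0(h,a)\big)\Delta(h,a).\tag{7}$$

There are $|\mathcal A|^L-1$ strings $\alpha=(a_1,\dots,a_t)$ with $t\le L$ and $a_t\ne0$. For each, let $x^\alpha$ list $\Delta(h_t,a_t)$ over $(o_1,\dots,o_t)\in\mathcal O^t$, so that $\|x^\alpha\|_1\le1$. For $Z\subseteq\mathcal O^t$, let $\pi_Z$ play $a_1,\dots,a_{t-1}$, then play $a_t$ if the observations lie in $Z$, and play 0 in all other cases. These policies satisfy the hypothesis of Lemma 1 for $x^\alpha$.

Run Lemma 1 for every $\alpha$ on the same $K$ batches of data. Each run separately sees independent batches, so the estimate $\hat\Delta$ has expected total absolute error at most $24|\mathcal A|^L\epsilon$. The coefficients in (7) lie in $[-1,1]$, so substituting $\hat\Delta$ estimates all values simultaneously to within this total error. Output the model whose values are uniformly closest to these estimates. This at most doubles the error.

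*Part 2.* Let $q\coloneqq2^{4j}$ and $m\coloneqq2^{2j-1}$. The environments are indexed by polynomials $\theta$ of degree less than $m$ over the field $\mathcal O=\mathbb F_q$, and the behavior policy is uniform. The first observation, $o$, is uniform. The last is $\theta(o)$, and the others are zero. The actions $a_2,\dots,a_{L-1}$ spell a field element $u$. The reward is $a_2$ if $a_1=0$, and $\mathbf 1\{u\ne o_L\}$ if $a_1=1$.

Let $\pi^c$ take $a_1=0$ and then take $a_2=1$ with probability $c$. Its value is $c$ in every model, so Assumption 1 holds.

*Search is easy.* Let $\pi(u|o)$ be the probability that $\pi$ takes $a_1=1$ and spells $u$, given $o$. Put $\langle\pi,\theta\rangle\coloneqq q^{-1}\sum_o\pi(\theta(o)|o)$. Then $v_\theta(\pi)+\langle\pi,\theta\rangle$ does not depend on $\theta$. Let $\hat v(\pi|D)$ be the minimum of $v_{\theta'}(\pi)$ over the polynomials $\theta'$ consistent with the episode. Clearly $\hat v\le v$.

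Call $\theta'$ *heavy* if $\langle\pi^\star,\theta'\rangle>2^{-j}$. We bound the number of heavy polynomials by a standard list-decoding count. Distinct polynomials agree on at most a fraction $m/q$ of the inputs. For each $o$, the sum $\sum_i\pi^\star(\theta_i(o)|o)$ is at most one plus the number of pairs that agree at $o$. If $k=2^{j+1}$ polynomials were heavy, we would have

$$2<\sum_{i=1}^k\langle\pi^\star,\theta_i\rangle\le1+\binom k2\frac mq\le2,$$

which is impossible. So some heavy $\theta'\ne\theta$ is consistent with the episode with probability at most $2^{j+1}m/q=2^{-j}$. Otherwise, $v(\pi^\star)-\hat v(\pi^\star|D)\le2^{-j}$. By (6), the expected regret is at most $2^{1-j}$.

*Models fail.* Let $\pi_U$ take $a_1=1$ and spell a uniformly random element. For $Z\subseteq\mathbb F_q$ with $|Z|<m$, let $\pi_{\theta,Z}$ act like $\pi_U$ when $o\in Z$, and otherwise take $a_1=1$ and spell $\theta(o)$. These policies ignore later observations. Their true values satisfy $v_\theta(\pi_U)\ge15/16$ and $v_\theta(\pi_{\theta,Z})\le m/q\le1/8$.

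Draw $\theta$ uniformly, and let $Z_D$ be the set of logged first observations. Let $\hat v$ be the AM estimator of a model learned from fewer than $m$ episodes. Given the data and the learner's randomness, $\theta(o)$ is uniform for each $o\notin Z_D$. Values in a model are linear in the policy, so

$$\mathbf E[\hat v(\pi_{\theta,Z_D})]=\mathbf E[\hat v(\pi_U)].\tag{8}$$

Consider the feasible sets $\{\pi_U,\pi^{2/3}\}$ and $\{\pi^{1/3}\}\cup\{\pi_{\theta,Z}:|Z|<m\}$, neither of which depends on the data. Let $\rho$ be the largest expected regret over $\theta$ and these two sets.

If $\hat v(\pi_U)<2/3$, the regret on the first set is at least $1/4$, so this event has probability at most $4\rho$. If $\hat v(\pi_{\theta,Z_D})>1/3$, the regret on the second set is at least $1/5$, so this event has probability at most $5\rho$. Since $\hat v\in[0,1]$, equation (8) gives

$$\tfrac23(1-4\rho)\le\tfrac13+\tfrac23\cdot5\rho,$$

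and so $\rho\ge1/18$. ∎
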